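# On the Order of Convergence of Discrete Dynamic Programming with Small Discount, for Almost Every Smooth Periodic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time discretization of the discounted Bellman equation introduced by Capuzzo Dolcetta has, in the worst case, an order of convergence which tends to zero with the discount rate λ. We show that this loss is exceptional as soon as there are two controls. Let the data be periodic, the control set finite with at least two elements, and the costs of class $C^2$. For each λ > 0 and almost every choice of smooth vector fields, in the sense of prevalence, the error is $O(h)$ in $L^1$ and at almost every point. For almost every system and at almost every point, λ times the error is $O(h^\beta)$ for every β < 2/3, uniformly for λ in bounded intervals. Neither controllability nor dissipativity is assumed. The same bounds hold for the loss of a sampled feedback computed from a finite min-max version of the scheme. Examples show that exceptional systems and exceptional points both occur.

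## 1. Introduction

Let $u_\lambda$ be the viscosity solution of

$$\max_{1\le d\le m}\{\lambda u-g^d\cdot Du-f^d\}=0\quad\text{in }\mathbb R^n. \tag{HJ}$$

It is the infimum, over measurable controls $\alpha$ with values in $\{1,\dots,m\}$, of

$$J_x(\alpha)=\int_0^\infty f^{\alpha(t)}(y(t))e^{-\lambda t}dt,\qquad \dot y=g^{\alpha(t)}(y),\quad y(0)=x. \tag{CP}$$

Capuzzo Dolcetta [6] approximated $u_\lambda$ by the solution $u^h_\lambda$ of

$$u^h(x)=\min_{1\le d\le m}\{(1-\lambda h)u^h(x+hg^d(x))+hf^d(x)\}, \tag{HJ$^h$}$$

and obtained from it a minimizing sequence of piecewise constant controls. He assumed $\lambda>\gamma L$, where $L$ is the Lipschitz constant of the fields and γ the Hölder exponent of the costs.

The comparison between λ and $L$ governs the error estimates found since. For Lipschitz data, Capuzzo Dolcetta and Ishii [7] obtained the order $1/2$ if $\lambda>L$ and the order $\lambda/2L$ if $\lambda<L$. They obtained order one for more regular data and large λ. See also [3] and, for fully discrete schemes, [10, 11].

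The deterioration for small λ is real, even for smooth data. An error of size $h$ can become macroscopic in a time of order $\log(1/h)$, and the discount then reduces its effect only to $h^{C\lambda}$. Controllability and dissipativity are the usual hypotheses for avoiding this. Similar hypotheses are used to study the limit $\lambda\to0$ (see [5, 15]). Without them, the available estimates say very little about problems with a long effective horizon.

Our aim is to show that the deterioration does not occur for a typical system. We consider periodic data, $C^2$ costs, smooth fields, any dimension $n$ and any $m\ge2$. For each $\lambda>0$, almost every $g=(g^1,\dots,g^m)$ and almost every $x$, we prove

$$u^h_\lambda(x)-u_\lambda(x)=O(h).$$

We also prove, for almost every $g$ and $x$, that

$$\sup_{0<\lambda\le1}\lambda\,|u^h_\lambda(x)-u_\lambda(x)|=O(h^\beta)\qquad\text{for all }\beta<2/3 .$$

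Thus the step needed for a given accuracy in the normalized value $\lambda u_\lambda$ does not depend on the horizon. To our knowledge, no order independent of λ was previously known for typical systems. The precise statements are in Sect. 2.

The proof rests on a deformation $g+sz$ of the system along which the controller becomes stronger at a linear rate: increasing $s$ by δ allows him to cancel any disturbance of size $c\delta$ at a cost $O(\delta)$ per unit time (Sect. 3). Almost every system has such a deformation, even if there are only two fields and $n$ is large (Sect. 4). The discrete value at $s$ then lies, up to $O(h)$, between the exact values at $s\pm Kh$. The estimates follow from the monotonicity in $s$ (Sect. 5). Section 6 treats feedback controls and Sect. 7 contains the examples.

Several ingredients have a history. Colonius and Kliemann [9] enlarge the control range and show, under an inner pair condition, that control sets and chain control sets agree up to closure for all but countably many ranges. Section 3 is a quantitative substitute for that condition which also accounts for costs. The comparison of a discretization with inflated systems is developed by Grüne [12]. The use of points of differentiability of a monotone value recalls Struwe's monotonicity trick [17]. Section 4 adapts the derivation of the Goh and generalized Legendre conditions from finiteness of the index [1]. Its transversality argument is in the spirit of Bonnard–Kupka [4] and Chitour–Jean–Trélat [8]. We give full proofs, since we must allow constrained controls, stationary trajectories and $m>n$.

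## 2. Assumptions and Results

All data are defined on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. We assume

$$m\ge2,\qquad g\in\mathcal X:=C^\infty(\mathbb T^n,\mathbb R^n)^m,\qquad \|f\|:=\max_d\|f^d\|_{C^2}<\infty, \tag{2.1}$$

$$0<\lambda\le\Lambda,\qquad 0<h\le 1/(2\Lambda), \tag{2.2}$$

where $\Lambda\ge1$ is arbitrary but fixed.

A Borel subset of $\mathcal X$ is *shy* if some compactly supported probability measure vanishes on all its translates. Subsets of such sets are also called shy. A property holds for *almost every* $g$ if it fails only on a shy set. Countable unions of shy sets are shy, shy sets have empty interior, and in finite dimension they are exactly the Lebesgue null sets [14].

It is useful to treat a slightly more general equation than (HJ$^h$):

$$u^h(x)=\min_d\{(1-\lambda h)u^h(F^d(x))+hf^d(x)\},\qquad |F^d(x)-x-hg^d(x)|\le Rh^2. \tag{2.3}$$

Here $R$ is a constant and the $F^d$ are Borel maps, which may depend on $h$ and λ. By the contraction and verification arguments of [6], (2.3) has a unique bounded solution, namely

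$$u^h_\lambda(x)=\inf_{(d_k)}\ h\sum_{k\ge0}(1-\lambda h)^kf^{d_k}(y_k),\qquad y_0=x,\quad y_{k+1}=F^{d_k}(y_k). \tag{2.4}$$

**Theorem 2.1.** *Assume (2.1), (2.2) and fix $f$. Let $u^h_\lambda$ solve (HJ$^h$) or, more generally, (2.3).*

*(i) Let λ be given. For almost every $g$, as $h\to0$,*

$$\|u^h_\lambda-u_\lambda\|_{L^1(\mathbb T^n)}=O(h),\qquad u^h_\lambda(x)-u_\lambda(x)=O(h)\quad\text{for a.e. }x .$$

*(ii) For almost every $g$, almost every $x$ and every $\beta<2/3$,*

$$\sup_{0<\lambda\le\Lambda}\lambda\,|u^h_\lambda(x)-u_\lambda(x)|=O(h^\beta).$$

*(iii) For almost every $g$ and almost every $x$, the limit $V(x)=\lim_{\lambda\to0}\lambda u_\lambda(x)$ exists, and*

$$\lambda u^h_\lambda(x)-V(x)=O\big(h+\lambda^{1/(n+1)}\big)$$

*as $h$ and λ tend to zero independently.*

The implied constants may depend on $g,f,\Lambda,R,x,\beta$ and, in (i), on λ. The exceptional sets do not depend on $R$ or on the maps $F^d$.

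After averaging over one real parameter, the estimates hold at every point, with constants independent of $x$ and λ.

**Theorem 2.2.** *Let $m\ge2$. There is an open set $\mathcal G\subset\mathcal X$ with shy complement such that each $g\in\mathcal G$ admits $z\in\mathcal X$ and $s_0,h_0,C>0$ with the following property. Let $u_{\lambda,s}$ and $u^h_{\lambda,s}$ solve (HJ) and (HJ$^h$) for the fields $g+sz$. Then, for all $C^2$ costs $f$, all $x$ and all $h\le h_0$,*

$$\sup_{0<\lambda\le\Lambda}\ \int_{-s_0}^{s_0}\lambda\,|u^h_{\lambda,s}(x)-u_{\lambda,s}(x)|\,ds\le C\|f\|\,h, \tag{2.5}$$

$$\int_{-s_0}^{s_0}\ \sup_{0<\lambda\le\Lambda}\lambda\,|u^h_{\lambda,s}(x)-u_{\lambda,s}(x)|\,ds\le C\|f\|\,\big(h\log(1/h)\big)^{2/3}. \tag{2.6}$$

**Remark 2.1.** Both $\lambda u_\lambda$ and $\lambda u^h_\lambda$ are 1-Lipschitz functions of $f$ in the supremum norm. For γ-Hölder costs, as in [6], mollification at scale $h^{1/2}$ therefore turns (2.5) into a bound $Ch^{\gamma/2}$, with no condition relating λ to $\gamma L$. Applying (ii) to a countable dense set of costs gives another consequence: for almost every $g$ and $x$, and for *all* continuous $f$, we have $\lambda (u^h_\lambda(x)-u_\lambda(x))\to0$ uniformly in $\lambda\le\Lambda$.

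**Remark 2.2.** Statement (ii) has no counterpart for the vanishing viscosity approximation. Take two disjoint balls into which all the fields point strictly, an open condition on $g$. Let the costs be 0 on one ball and 1 on the other. Then $\lambda u_\lambda$ takes these two values, whereas for fixed viscosity the normalized solution tends to a constant as $\lambda\to0$ [2].

**Remark 2.3.** We do not know whether $2/3$ can be replaced by 1 in (ii). Nothing is asserted for $m=1$.

## 3. Improving Directions

For $\nu\in\mathbb R^m$ write $g_\nu=\sum\nu_dg^d$ and $f_\nu=\sum\nu_df^d$. A *relaxed control* is a measurable function μ with values in the simplex $\{\nu\ge0,\ \sum\nu_d=1\}$. Ordinary controls take values in its vertices. The value $u_\lambda$ is the minimum of the cost over relaxed controls [3]. Covectors are row vectors, and $[X,Y]=DY\,X-DX\,Y$.

A *lift* of $g$ is a triple $(y,p,\mu)$ on $[0,1]$, with μ a relaxed control, such that

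$$\dot y=g_\mu(y),\qquad \dot p=-p\,Dg_\mu(y),\qquad |p(1)|=1. \tag{3.1}$$

Along a lift, $\frac d{dt}\,pY(y)=p\,[g_\mu,Y](y)$ for every smooth field $Y$. Let $\Phi_t$ be the flow of $g_{\mu(t)}$, let $x=y(0)$, and put $G^d_t=(D\Phi_t)^{-1}g^d\circ\Phi_t$. For $v\in L^\infty(0,1;\mathbb R^m)$ define

$$Q(v)=\iint_{0<t'<t<1}\sum_{d,e}k_{de}(t',t)\,v_d(t')v_e(t)\,dt'dt,\qquad k_{de}(t',t)=p(0)\,[G^d_{t'},G^e_t](x). \tag{3.2}$$

The kernels are continuous, and $k_{de}(t,t)=p(t)[g^d,g^e](y(t))$.

Let $E(\sigma)$ be the position at time 1 of the solution of $\dot y=g_{\mu+\sigma v}(y)$, $y(0)=x$. Then

$$E'(0)=0\quad\Longrightarrow\quad p(1)E''(0)=Q(v). \tag{3.3}$$

Indeed, $E(\sigma)=\Phi_1(\zeta(1))$, where $\dot\zeta=\sigma G_t(\zeta)$ and $G_t=\sum v_d(t)G^d_t$. Hence

$$\zeta(1)=x+\sigma\int_0^1G_t(x)\,dt+\sigma^2\iint_{t'<t}DG_t\,G_{t'}(x)\,dt'dt+O(\sigma^3).$$

If the first integral vanishes, the integral of $DG_t\,G_{t'}$ over the whole square vanishes. The double integral then equals $\frac12\iint_{t'<t}[G_{t'},G_t](x)$. Since $p(1)D\Phi_1(x)=p(0)$, this proves (3.3).

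These definitions and (3.3) remain valid when the same bounded measurable function of time is added to all the $g^d$.

**Definition.** A lift is *critical* if

- (K1) $p\,g_\mu(y)=\min_dp\,g^d(y)$ for a.e. $t$;
- (K2) every $(n+2)$-dimensional subspace of $L^\infty(0,1;\mathbb R^m)$ contains some $\theta\ne0$ with $Q(\mu\theta)\ge0$, where $\mu\theta=(\mu_d\theta_d)_d$.

An element $z\in\mathcal X$ is an *improving direction* for $g$ if

$$\int_0^1p\,z_\mu(y)\,dt<0\quad\text{for every critical lift of }g .$$

We denote by $\mathcal G$ the set of those $g$ which have an improving direction.

**Lemma 3.1.** *Let $g_j\to g$ in $\mathcal X$ and $\omega_j\to0$ in $L^\infty$. Let $(y_j,p_j,\mu_j)$ be lifts of the fields $g_j^d+\omega_j(t)$, with forms $Q_j$. Then a subsequence converges to a lift $(y,p,\mu)$ of $g$, uniformly in $(y,p)$ and weakly\* in μ. Moreover $Q_j(\mu_j\theta)\to Q(\mu\theta)$, uniformly for θ in bounded subsets of any finite-dimensional space.*

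*In particular, the critical lifts of $g$ form a compact set, and the set of $g$ for which a given $z$ is improving is open.*

**Proof.** Extract a subsequence along which $y_j(0)$ and $p_j(1)$ converge and $\mu_j$ converges weakly\*. The flows and their spatial derivatives of each order are bounded and Lipschitz in $t$, uniformly in $j$. By the Ascoli–Arzelà theorem and the integral form of the equation, they converge to the flow of $g_\mu$ and its derivatives. Thus $y_j$, $p_j$ and the kernels in (3.2) converge uniformly. The products $\mu_{j,d}(t')\mu_{j,e}(t)$ converge weakly\* on the square, which gives the convergence of the forms.

It follows that (K2) passes to the limit. So do (K1), integrated over $[0,1]$, and the value of $\int p\,z_\mu(y)\,dt$. The last two assertions follow. □

For the rest of this section, $z$ is an improving direction for $g$, $\|f\|\le1$ and $0\le\lambda\le\Lambda$. We put

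$$I_\lambda(y,\mu)=\int_0^1e^{-\lambda t}f_\mu(y)\,dt .$$

Given $s\in\mathbb R$, $\varepsilon\ge0$, $x\in\mathbb T^n$ and $\phi\in C^\infty(\mathbb T^n)$, consider the problem

$$\text{minimize }\ I_\lambda(y,\mu)+\phi(y(1)),\qquad \dot y=(g+sz)_\mu(y)+\varepsilon\omega,\quad y(0)=x, \tag{3.4}$$

over relaxed controls μ and measurable ω with $|\omega|\le1$. Minimizers exist by weak\* compactness. The costate of a minimizer is defined by

$$\dot p=-p\,D(g+sz)_\mu(y)-e^{-\lambda t}Df_\mu(y),\qquad p(1)=D\phi(y(1)).$$

The essential feature of the next estimate is its independence of φ.

**Lemma 3.2.** *There are $s_1>0$, $K_1\ge1$ and $C_1$, depending only on $g,z,\Lambda$, such that for $|s|,\varepsilon\le s_1$ every minimizer of (3.4) satisfies*

$$K_1\int_0^1p\,z_\mu(y)\,dt+\int_0^1|p|\,dt\le C_1 .$$

**Proof.** Otherwise there are problems with $|s_j|,\varepsilon_j\le1/j$, and minimizers, such that

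$$\int p_j\,z_{\mu_j}(y_j)\,dt+\frac1j\int|p_j|\,dt>j .$$

By Gronwall's inequality, $N_j=|p_j(1)|\to\infty$, and $p_j/N_j$ differs by $O(1/N_j)$ from the covector of a lift of the fields $g^d+s_jz^d+\varepsilon_j\omega_j$. By Lemma 3.1, a subsequence of these lifts converges to a lift $(y,p,\mu)$ of $g$ with $\int p\,z_\mu(y)\,dt\ge0$. We obtain a contradiction by showing that this lift is critical.

For every relaxed control ν, first order optimality gives

$$\int_0^1\big(p_j\,(g+s_jz)_{\nu-\mu_j}(y_j)+e^{-\lambda_jt}(f_j)_{\nu-\mu_j}(y_j)\big)\,dt\ge0 .$$

Dividing by $N_j$ and passing to the limit, we get (K1).

Now fix a subspace of dimension $n+2$. It contains $\theta_j$ with $\|\theta_j\|_\infty=1$ such that $v=\mu_j\theta_j$ satisfies the $n+1$ linear conditions

$$E_j'(0)=0,\qquad\int_0^1\sum_dv_d\,dt=0 .$$

For $|\sigma|<1/2$ the function $\nu=\mu_j+\sigma v$ has nonnegative components, and $\tau(t)=\int_0^t\sum_d\nu_d$ is a bi-Lipschitz map of $[0,1]$ onto itself. Let $y^\sigma$ be the solution of

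$$\dot y=\sum_d\nu_d\big(g^d(y)+s_jz^d(y)+\varepsilon_j\omega_j\big),\qquad y(0)=y_j(0).$$

In the time τ it is admissible for (3.4), with controls $\nu/\sum\nu_d$ and $\omega_j$. Its cost is $P(\sigma)+\phi_j(E_j(\sigma))$, where

$$P(\sigma)=\int_0^1e^{-\lambda_j\tau(t)}(f_j)_\nu(y^\sigma)\,dt .$$

We have $|P''(0)|\le C$ independently of $j$. Since $\sigma=0$ is a minimum and $E_j'(0)=0$, (3.3) gives

$$0\le C+N_j\,Q_j(\mu_j\theta_j).$$

Any limit θ of the $\theta_j$ is nonzero and satisfies $Q(\mu\theta)\ge0$. This is (K2). □

**Proposition 3.1.** *There are $s_0\in(0,1/4]$ and $c,C>0$, depending only on $g,z,\Lambda$, with the following property. Let $-2s_0\le s<s+\delta\le2s_0$. Let a Lipschitz curve $y$, a relaxed control μ and points $x_0,x_1$ satisfy*

$$|\dot y-(g+sz)_\mu(y)|\le c\delta\ \text{ a.e. on }[0,1],\qquad|x_0-y(0)|\le c\delta,\qquad|x_1-y(1)|\le c\delta .$$

*Then the system $g+(s+\delta)z$ has an exact relaxed trajectory $(\tilde y,\tilde\mu)$ with $\tilde y(0)=x_0$, $\tilde y(1)=x_1$ and*

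$$I_\lambda(\tilde y,\tilde\mu)\le I_\lambda(y,\mu)+C\delta .$$

**Proof.** Take $4s_0\le\min(s_1,1)$ and put $\varepsilon=\delta/K_1$. Add to $y$ the affine function of $t$ which moves its endpoints to $x_0,x_1$. This changes $I_\lambda$ by $O(\delta)$. If $c$ is small enough, the new curve is admissible for (3.4) with parameters $(s,\varepsilon)$ and $x=x_0$.

Let $\phi=N\chi$, where $\chi\ge0$ is smooth and vanishes only at $x_1$. For $0\le r\le\varepsilon$, let $W(r)$ be the value of (3.4) with parameters $(s+K_1r,\varepsilon-r)$. Then $W$ is Lipschitz and $W(0)\le I_\lambda(y,\mu)+C\delta$.

Freeze controls $(\mu_r,\omega_r)$ which are optimal at $r$. The derivative of their cost with respect to the parameter, at $r$, is $\int p\,(K_1z_{\mu_r}-\omega_r)\,dt$. By Lemma 3.2 it is at most $C_1$. Hence the upper right derivative of $W$ is at most $C_1$, and

$$W(\varepsilon)\le I_\lambda(y,\mu)+C\delta$$

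with $C$ independent of $N$. The problem at $r=\varepsilon$ is the undisturbed one for $g+(s+\delta)z$. A limit of its minimizers as $N\to\infty$ ends at $x_1$ and has the required cost. □

## 4. Existence of Improving Directions

A lift is *singular* if $p\,g^1(y)=\dots=p\,g^m(y)$ on $[0,1]$. Define a family of fields by

$$\mathcal W=\{[g^d,g^e]:1\le d,e\le m\}\ \text{ if }m\ge3,\qquad\mathcal W=\{w\},\ \ w=[g^1-g^2,[g^1,g^2]]\ \text{ if }m=2 .$$

We shall use the following condition.

**(G)** *Along every singular lift and for a.e. $t$, all the $\mu_d(t)$ are positive and $p(t)Z(y(t))\ne0$ for some $Z\in\mathcal W$.*

**Proposition 4.1.** *Assume (G) and let $\bar g=\frac1m\sum g^d$. If $m\ge3$, then $z^d=g^d-\bar g$ is an improving direction. If $m=2$, then $z^d=g^d-\bar g-\kappa w$ is an improving direction for all small $\kappa>0$.*

**Proof.** By (K1), every critical lift satisfies

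$$\mathcal A:=\int_0^1p\,(g_\mu-\bar g)(y)\,dt\le0,$$

with equality only if it is singular.

Let $m\ge3$. It suffices to show that no singular lift satisfies (K2). By (G) and the antisymmetry of the bracket, there are $d,e$, a number $\eta>0$ and a set $S$ of positive measure on which $\mu_d,\mu_e\ge\eta$ and $k_{de}(t,t)\le-\eta$. Choose distinct density points $t_1,\dots,t_{n+2}\in S\cap(0,1)$. Let $v^i$ vanish outside $S\cap[t_i,t_i+\rho]$, and on that set let its only nonzero components be

$$v^i_d=\cos\frac{2\pi(t-t_i)}\rho,\qquad v^i_e=\sin\frac{2\pi(t-t_i)}\rho .$$

Each $v^i$ has the form $\mu\theta$ with θ bounded. The kernels are continuous and $\int v^i=o(\rho)$. Therefore, as $\rho\to0$,

$$Q\Big(\sum c_iv^i\Big)=\frac{\rho^2}{2\pi}\sum c_i^2\,k_{de}(t_i,t_i)+o(\rho^2)|c|^2 .$$

This is negative definite for small ρ, so (K2) fails.

Let $m=2$. We claim that $p\,w(y)>0$ a.e. along a singular critical lift. If not, (G) gives a set $S$ of positive measure on which $\mu_1,\mu_2\ge\eta$ and $p\,w(y)\le-\eta$. For $v=(\xi,-\xi)$ we have

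$$Q(v)=\iint_{t'<t}k(t',t)\xi(t')\xi(t),\qquad k(t',t)=p(0)[B_{t'},B_t](x),\qquad B_t=G^1_t-G^2_t .$$

The derivative $\partial_tB_t$ is the pull-back by $\Phi_t$ of $[g_\mu,g^1-g^2]=-[g^1,g^2]$, a field independent of μ. Hence $k$ is $C^1$, the derivative $\partial_{t'}\partial_tk$ is bounded, and on the diagonal $k=0$ and $\partial_tk=-p\,w(y)$.

Take density points $t_i$ as before. Let $\xi^i$ equal 1 on $S\cap[t_i-\rho,t_i]$, a constant on $S\cap(t_i,t_i+\rho]$, and 0 elsewhere. Choose the constant so that $\int\xi^i=0$; it tends to $-1$ as $\rho\to0$. With $\Xi^i(t)=\int_0^t\xi^i$,

$$\iint_{t'<t}(t-t')\xi^i(t')\xi^i(t)=-\int(\Xi^i)^2=-\tfrac23\rho^3+o(\rho^3).$$

Two integrations by parts show that the terms of $Q$ coupling different indices are $O(\rho^4)$. So for $\xi=\sum c_i\xi^i$,

$$Q(v)=\tfrac23\rho^3\sum c_i^2\,p(t_i)w(y(t_i))+o(\rho^3)|c|^2 .$$

This contradicts (K2) and proves the claim.

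Thus $\mathcal B=\int p\,w(y)\,dt$ is positive on the critical lifts with $\mathcal A=0$. On the compact set of critical lifts with $\mathcal B\le0$, the continuous function $\mathcal A$ is therefore bounded away from zero. It follows that $\mathcal A-\kappa\mathcal B<0$ on all critical lifts when $\kappa>0$ is small. □

To prove that (G) is typical we need two lemmas. Consider finitely many smooth equations, defined on an open set, in a point $y$, a finite jet of $g$ at $y$, and $\pi$ auxiliary real parameters. Call them *overdetermined* if, at every solution, their differential with respect to the jet has rank greater than $n+\pi$.

**Lemma 4.1.** *The set of $g$ for which an overdetermined system has a solution is shy.*

**Proof.** The set is a countable union of closed sets. Let $\mathcal P\subset\mathcal X$ be a finite-dimensional space of trigonometric polynomials which realizes all jets of the order concerned at every point. Fix $g$. The triples $(a,y,\text{parameters})$, with $a\in\mathcal P$, which solve the system for $g+a$ lie in countably many manifolds of dimension less than $\dim\mathcal P$. Their projection on $\mathcal P$ is therefore a null set. □

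For $A\subset\{1,\dots,m\}$, let $H_A$ be the affine space of those $\nu\in\mathbb R^m$ with $\sum\nu_d=1$ and $\nu_d=0$ for $d\notin A$. Below, to *shrink* a set is to replace it by a subset of positive measure. We repeatedly use the fact that the derivative of a Lipschitz function vanishes a.e. on its zero set.

**Lemma 4.2.** *Let $(y,p,\mu)$ be a lift and $S$ a set of positive measure on which $\mu\in H_A$ and $g_\mu(y)\ne0$. Suppose that finitely many smooth functions of $(y,p)$ vanish along the lift on $S$. Then there are $t_0\in S$ and a smooth function $\nu(t)\in H_A$, defined near 0, with the following property. The solution $(\hat y,\hat p)$ of the differential equations (3.1) with control ν and initial value $(y(t_0),p(t_0))$ satisfies $\dot{\hat y}(0)\neq0$, and the given functions vanish along it to infinite order at 0.*

**Proof.** Write $\zeta=(y,p)$ and (3.1) as $\dot\zeta=\sum\mu_dY_d(\zeta)$. Let $k\ge0$ be the largest integer such that, after shrinking $S$, there are smooth functions $\psi_1,\dots,\psi_k$ on a neighbourhood of $\zeta(S)$ which vanish on $\zeta(S)$ and have independent differentials there. By maximality, if a smooth function ψ vanishes on $\zeta(S')$ with $S'\subset S$, then $d\psi$ lies in the span of the $d\psi_i$ at $\zeta(t)$ for a.e. $t\in S'$.

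For a.e. $t\in S$, the vector $\mu(t)$ solves the linear system

$$\nu\in H_A,\qquad\sum_d\nu_d\,Y_d\psi_i(\zeta(t))=0\quad(i=1,\dots,k).$$

Use affine coordinates on $H_A$. Shrink $S$ so that this system has constant rank and a fixed nonzero minor of that order. Give the free unknowns constant rational values and solve for the others by Cramer's rule. This produces countably many smooth maps $\tilde\nu(\zeta)\in H_A$, defined near $\zeta(S)$, which solve the system on $\zeta(S)$ and whose values at $\zeta(t)$ come arbitrarily close to $\mu(t)$. After shrinking $S$ again, one of them satisfies $g_{\tilde\nu(\zeta(t))}(y(t))\ne0$ on $S$.

Put $Y=\sum\tilde\nu_dY_d$. If ψ vanishes at $\zeta(t)$ for a.e. $t\in S$, then so does $Y\psi$, by the first paragraph. By induction, so do all $Y^j\psi$. The integral curve of $Y$ through $\zeta(t_0)$ has the required properties for a.e. $t_0\in S$. □

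**Proposition 4.2.** *Almost every $g$ satisfies (G). Consequently $\mathcal G$ is open and has shy complement.*

**Proof.** Suppose that (G) fails. Then there are a singular lift, a set $S$ of positive measure and a set $A$ such that $\mu\in H_A$ on $S$ and one of the following holds:

- $|A|=m-1$, in which case we put $\iota=0$;
- $|A|=m$ and $pZ(y)=0$ on $S$ for all $Z\in\mathcal W$, in which case we put $\iota=1$.

In both cases $\dim H_A=m-2+\iota$. Shrink $S$ so that the rank $r$ of $(g^1(y),\dots,g^m(y))$ is constant on it, and $g_\mu(y)$ vanishes either everywhere or nowhere on it. We show that $g$ solves one of countably many overdetermined systems.

*Case 1: $g_\mu(y)\ne0$ and $r\ge2$.* Apply Lemma 4.2 to the functions $p(g^d-g^1)(y)$ and, if $\iota=1$, to the functions $pZ(y)$. We take as equations the vanishing of their Taylor coefficients of orders $0,\dots,2n$ along $(\hat y,\hat p)$. The parameters are $\hat p(0)$ and the coefficients of ν of the same orders, so

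$$\pi=n+(m-2+\iota)(2n+1).$$

We work on the open set where $\hat p(0)\ne0$, $g_{\nu(0)}\ne0$ and the fields have rank at least 2. It suffices to show that the equations have rank at least $(m-1+\iota)(2n+1)$.

Choose a constant vector $v$ with $\hat p(0)v=1$, and a smooth function τ near $\hat y(0)$ with $\tau(\hat y(t))=t$. Consider the variations

$$\delta g^d=c_d\,\tau^jv,\qquad c\cdot\nu(0)=0,\qquad 0\le j\le2n .$$

Along the curve, $\delta g_{\nu(t)}=O(t^{j+1})$ and its differential is $O(t^j)$. So the variation of $(\hat y,\hat p)$ is $O(t^{j+1})$, and that of $\hat p(g^d-g^1)(\hat y)$ is $(c_d-c_1)t^j+O(t^{j+1})$. The differences $c_d-c_1$ can be prescribed freely, because $\sum\nu_d(0)=1$. This triangular structure gives rank $(m-1)(2n+1)$.

Suppose $\iota=1$. Since the fields have rank at least 2, there is a smooth function σ vanishing on the curve such that the numbers $a_d=D\sigma\,g^d(\hat y(0))$ are not all zero. Note that $a\cdot\nu(0)=0$. Use the variations

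$$\delta g^d=\sigma\,\tau^jc_d(\tau)\,v\quad(m\ge3),\qquad\delta g^1=\delta g^2=\sigma^2\tau^jv\quad(m=2), \tag{4.1}$$

where $c(t)\cdot\nu(t)\equiv0$ and $c(0),a$ are linearly independent. In both cases $\delta g_{\nu(t)}$ vanishes at $\hat y(t)$ together with its differential, and each $\delta g^d$ vanishes on the curve. Thus $(\hat y,\hat p)$ and the previous equations are unchanged.

For $m\ge3$, the variation of $\hat p[g^d,g^e]$ is $(a_dc_e(0)-a_ec_d(0))t^j+O(t^{j+1})$, and the coefficient is nonzero for some $d,e$. For $m=2$, the variation of $\hat p\,w$ is $2(a_1-a_2)^2t^j+O(t^{j+1})$, and $a_1\ne a_2$. In either case the rank increases by at least $2n+1$.

*Case 2: $g_\mu(y)\ne0$ and $r=1$.* After shrinking $S$ and renumbering the fields, a fixed component $g^1_i(y)$ is nonzero on $S$. Put $\psi=g^1_ig^2_j-g^1_jg^2_i$ with $j\ne i$ if $n\ge2$, and $\psi=g^2-g^1$ if $n=1$. Then ψ vanishes on $y(S)$. Since $\dot y$ is a nonzero multiple of $g^1$ on $S$, we get

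$$(g^1\cdot D)^l\psi(y(t))=0,\qquad l=0,\dots,n,$$

for a.e. $t\in S$. These equations have rank $n+1$ in the jet of $g^2$, and $\pi=0$.

In the remaining cases $g_\mu(y)=0$ on $S$. Then $p\,g^d(y)=0$ on $S$ for all $d$, and $r\le\min(m,n)-1$. If $r=0$, the $mn>n$ equations $g^d(y)=0$ are overdetermined. So let $r\ge1$.

*Case 3: $g_\mu(y)=0$ and $1\le r\le m-2$.* Put $l=m-1-r\ge1$. The space $\mathcal N=\{\nu:g_\nu(y)=0\}$ has dimension $l+1$ and contains μ. Differentiating $p\,g^d(y)=0$ on $S$, we find a time at which

$$g_\nu(y)=0\ \ (\nu\in\mathcal N),\qquad p\,g^d(y)=0,\qquad p\,Dg_\mu(y)\,g^d(y)=0\qquad(1\le d\le m).$$

If $\iota=1$ then, since $m\ge3$, we also have $p\,Dg_\nu(y)\,g^d(y)=0$ for all $\nu\in\mathcal N$.

The parameters, in local charts, are the direction of $p$, the point $\mu\in H_A$ and the space $\mathcal N\ni\mu$. Thus $\pi=(n-1)+(m-2+\iota)+lr$. The first two groups of equations involve only the values of the fields, and have rank $n(l+1)+r$. On the open set where the fields have rank at least $r$, the others have rank at least $r+\iota$ in the first derivatives. The total rank exceeds $n+\pi$ by at least

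$$(l-1)(n-r-1)+1\ge1 .$$

*Case 4: $g_\mu(y)=0$ and $r=m-1$.* Now μ is the only solution of $g_\nu(y)=0$, $\sum\nu_d=1$. After shrinking $S$, Cramer's rule gives $\mu(t)=\tilde\nu(y(t))$ with $\tilde\nu$ smooth. Put $M(y)=\sum\tilde\nu_d(y)Dg^d(y)$. Almost everywhere on $S$ we have $\dot y=0$ and $\dot p=-pM(y)$. Hence $pZ(y)=0$ a.e. on $S$ implies $pM(y)Z(y)=0$ a.e. on $S$, for any smooth field $Z$.

By induction, there is a time at which all the covectors $pM^j$ annihilate the $g^d(y)$, and also $\mathcal W$ if $\iota=1$. Their complex span contains an eigenvector $q$. Thus

$$g_\mu(y)=0,\qquad q\,g^d(y)=0,\qquad q\,Dg_\mu(y)=\vartheta q,$$

and $qZ(y)=0$ for $Z\in\mathcal W$ if $\iota=1$. Normalize one component of $q$ to be 1. The parameters are $\mu,q,\vartheta$.

If $\vartheta$ is real, take $q$ real, so that $\pi=m-2+\iota+n$. The displayed equations have rank $n+(m-1)+n$. If $\iota=1$, one more unit of rank is obtained where the fields are not all zero. It comes from (4.1) with $j=0$, a constant $c$ orthogonal to μ, $qv=1$, and a function σ vanishing at $y$ with $a\ne0$. This variation changes neither the values of the fields nor $Dg_\mu(y)$. The total rank is at least $n+\pi+1$.

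If $\vartheta$ is not real, the real and imaginary parts of $q$ are independent. The displayed equations then have real rank $n+2(m-1)+2n$, while $\pi\le m-1+2n$. They are again overdetermined.

Lemma 4.1 now gives the first assertion. The second follows from Proposition 4.1 and Lemma 3.1. □

## 5. Error Estimates for the Approximate Equations

Fix $g\in\mathcal G$ and an improving direction $z$, and let $s_0$ be given by Proposition 3.1. By homogeneity we may assume $\|f\|\le1$. Constants depend only on $g,z,\Lambda,R$. Put

$$U(s,\lambda,x)=\lambda u_{\lambda,s}(x),\qquad\text{so that }|U|\le1 .$$

We begin with two elementary facts. The normalized cost of a curve is the sum of the costs $I_\lambda$ of its unit pieces with weights $\lambda e^{-\lambda k}$, and

$$\sum_{k\ge0}\lambda e^{-\lambda k}\le1+\Lambda. \tag{5.1}$$

Also, if $|a(t)|\le1$ and $\lambda=e^\ell$, differentiation under the integral sign gives

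$$j(\ell)=\int_0^\infty\lambda e^{-\lambda t}a(t)\,dt\quad\Longrightarrow\quad|j'|\le2,\quad|j''|\le6. \tag{5.2}$$

Apply Proposition 3.1 to each unit piece of an optimal trajectory, keeping its endpoints. By (5.1) there is $C_0$ such that

$$\hat U(s,\lambda,x):=U(s,\lambda,x)-C_0s\quad\text{is nonincreasing in }s\in[-2s_0,2s_0]. \tag{5.3}$$

**Proposition 5.1.** *There are $K,C,h_0>0$ such that, if $|s|\le s_0$, $h\le h_0$ and $u^h_\lambda$ solves (2.3) for the fields $g+sz$, then*

$$U(s+Kh,\lambda,x)-Ch\le\lambda u^h_\lambda(x)\le U(s-Kh,\lambda,x)+Ch$$

*for all $x$ and all $\lambda\in(0,\Lambda]$.*

**Proof.** Given a sequence $(d_k)$, let $y^h$ be the polygon with $y^h(kh)=y_k$, and let $\alpha=d_k$ on $[kh,(k+1)h)$. Then

$$|\dot y^h-(g+sz)_\alpha(y^h)|\le C_2h. \tag{5.4}$$

Define $\lambda'$ by $e^{-\lambda'h}=1-\lambda h$. Then $|\log(\lambda'/\lambda)|\le Ch$, and $\lambda h(1-\lambda h)^k$ is the integral of $\lambda'e^{-\lambda't}$ over $[kh,(k+1)h]$. By (5.2),

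$$\Big|\lambda h\sum_k(1-\lambda h)^kf^{d_k}(y_k)-\int_0^\infty\lambda e^{-\lambda t}f_\alpha(y^h)\,dt\Big|\le Ch. \tag{5.5}$$

If $cK\ge C_2$, Proposition 3.1 applies with $\delta=Kh$ to every unit piece of $y^h$. Concatenating the corrected pieces and using (5.1), (5.5) and (2.4), we obtain the lower bound.

For the upper bound we use sum-up rounding [16]. Given a relaxed control $\tilde\mu$, choose $d_k$ so as to maximize

$$\int_0^{(k+1)h}\tilde\mu_d\,dt-h\,\#\{i<k:d_i=d\}.$$

These $m$ numbers add up to $h$, so the largest is positive. By induction, the components of $\int_0^{kh}(\tilde\mu-\alpha)\,dt$ exceed $-h$. They add up to zero, so they are $O(h)$.

Let $\tilde y$ be a trajectory of $g+sz$ with control $\tilde\mu$, and start the polygon at $\tilde y(0)$. An integration by parts, (5.4) and Gronwall's inequality give

$$\max_{[0,2]}|y^h-\tilde y|+|I_\lambda(y^h,\alpha)-I_\lambda(\tilde y,\tilde\mu)|\le C_3h. \tag{5.6}$$

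Let $C_4$ be the sum of $C_3$ and a bound for the fields. It does not depend on $K$, so we may require $cK\ge C_4$.

Let $(y,\mu)$ be optimal from $x$ for the system $g+(s-Kh)z$, and put $t_k=h\lceil k/h\rceil$. We construct a polygon from $x$ such that

$$|y^h(t_k)-y(k)|\le C_4h\quad\text{for all }k. \tag{5.7}$$

Suppose it has been constructed up to $t_k$. Proposition 3.1 gives a relaxed trajectory of $g+sz$ which goes from $y^h(t_k)$ to $y(k+1)$ in unit time. Its cost $I_\lambda$ exceeds that of the $k$-th piece of $(y,\mu)$ by at most $CKh$. Extend its control arbitrarily, round it, and use the resulting sequence on $[t_k,t_{k+1})$. Since $|t_{k+1}-t_k-1|<h$, (5.6) gives (5.7) for $k+1$. It also gives

$$\int_{t_k}^{t_{k+1}}\lambda e^{-\lambda t}f_\alpha(y^h)\,dt\le\int_k^{k+1}\lambda e^{-\lambda t}f_\mu(y)\,dt+Ch\,\lambda e^{-\lambda k}.$$

Summing over $k$ and using (5.1) and (5.5) proves the upper bound. We take $h_0$ so small that $Kh_0\le s_0/2$ and $\Lambda h_0\le1/2$. □

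For $|s|\le s_0$ and $0<\delta\le s_0$ set

$$\Omega_\lambda(s,\delta,x)=\hat U(s-\delta,\lambda,x)-\hat U(s+\delta,\lambda,x).$$

This is nonnegative and nondecreasing in δ. By Proposition 5.1 and (5.3),

$$\lambda\,|u^h_\lambda(x)-u_{\lambda,s}(x)|\le\Omega_\lambda(s,Kh,x)+Ch. \tag{5.8}$$

Moreover, every nonincreasing function Ψ on $[-2s_0,2s_0]$ satisfies

$$\int_{-s_0}^{s_0}\big(\Psi(s-\delta)-\Psi(s+\delta)\big)\,ds\le2\delta\operatorname{osc}\Psi. \tag{5.9}$$

These two inequalities settle the case of a fixed λ. To treat all λ at once, we first compare very small discount rates. The argument is the usual removal of cycles for mean payoff problems on graphs (see [18]).

**Lemma 5.1.** *If $-2s_0\le s<s+\delta\le2s_0$ and $0<\lambda,\lambda'\le\delta^{n+1}$, then*

$$U(s+\delta,\lambda',x)\le U(s,\lambda,x)+C\delta .$$

**Proof.** Consider a trajectory with unit costs $a_k=\int_k^{k+1}f_\mu(y)\,dt$, and put $b=e^{-\lambda}$. Its normalized cost differs by $O(\lambda)$ from

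$$(1-b)\sum_{k\ge0}b^ka_k=\bar a+(1-b)^2\sum_{l\ge1}b^{l-1}\sum_{k<l}(a_k-\bar a), \tag{5.10}$$

where $\bar a$ is an arbitrary number.

Take $(y,\mu)$ optimal for $U(s,\lambda,x)$. Partition $\mathbb T^n$ into $N\le C\delta^{-n}$ cubes of diameter at most $c\delta$. Mark a point in each cube, choosing $x$ in the cube which contains it. Form a directed multigraph on the cubes, with an edge of weight $a_k$ from the cube of $y(k)$ to that of $y(k+1)$ for every $k$. Let $\bar a$ be the infimum of the mean weights of its simple cycles.

Removing simple cycles from the walk formed by the first $l$ edges leaves fewer than $N$ edges. Hence $\sum_{k<l}(a_k-\bar a)\ge-2N$, and (5.10) gives

$$U(s,\lambda,x)\ge\bar a-CN\lambda .$$

Next choose a simple cycle of mean weight at most $\bar a+\delta$. Follow a path with fewer than $N$ edges from the cube of $x$ to this cycle, and then repeat the cycle forever. The first $l$ weights of this walk add up to at most $l(\bar a+\delta)+4N$.

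By Proposition 3.1 with zero discount, each edge is realized by a trajectory of $g+(s+\delta)z$ between the marked points, with cost at most its weight plus $C\delta$. Applying (5.10) to their concatenation gives

$$U(s+\delta,\lambda',x)\le\bar a+C\delta+CN\lambda' .$$

Since $N\lambda$ and $N\lambda'$ are at most $C\delta$, the lemma follows. □

**Lemma 5.2.** *For all $x$ and $0<\delta\le s_0/2$,*

$$\int_{-s_0}^{s_0}\ \sup_{0<\lambda\le\Lambda}\Omega_\lambda(s,\delta,x)\,ds\le C\big(\delta\log(1/\delta)\big)^{2/3}.$$

**Proof.** Let $\lambda_0=\delta^{n+1}$. For $\lambda\le\lambda_0$, Lemma 5.1 gives $\Omega_\lambda(s,\delta,x)\le\Omega_{\lambda_0}(s,2\delta,x)+C\delta$. By (5.9) these values of λ contribute $O(\delta)$.

For the others, put $\mathcal I=[\log\lambda_0,\log\Lambda]$ and $T(s,\ell)=\hat U(s,e^\ell,x)$. Let $0<\eta\le1$. For each $a\in\eta\mathbb Z$ at distance at most 2 from $\mathcal I$, define

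$$\Psi_a(s)=\max_{\ell\in\mathcal I}\{T(s,\ell)-4(\ell-a)^2\}.$$

There are at most $C\eta^{-1}\log(1/\delta)$ of these functions. They are nonincreasing and have uniformly bounded oscillation.

Fix $s$ and $\ell_0\in\mathcal I$. Applying (5.2) to a control which is optimal at $(s+\delta,\ell_0)$, we find $q\in[-2,2]$ with

$$T(s+\delta,\ell)\le T(s+\delta,\ell_0)+q(\ell-\ell_0)+3(\ell-\ell_0)^2 .$$

Choose $a$ with $|q-8(\ell_0-a)|\le8\eta$. Then

$$\Psi_a(s+\delta)\le T(s+\delta,\ell_0)-4(\ell_0-a)^2+16\eta^2,$$

$$\Psi_a(s-\delta)\ge T(s-\delta,\ell_0)-4(\ell_0-a)^2 .$$

Consequently

$$\sup_{\lambda_0\le\lambda\le\Lambda}\Omega_\lambda(s,\delta,x)\le16\eta^2+\sum_a\big(\Psi_a(s-\delta)-\Psi_a(s+\delta)\big).$$

By (5.9), the integral of the right side is at most $C(\eta^2+\eta^{-1}\delta\log(1/\delta))$. Take $\eta^3=\delta\log(1/\delta)$. □

**Proof of Theorem 2.2.** The set $\mathcal G$ is open with shy complement by Proposition 4.2. Estimate (2.5) follows from (5.8) and (5.9). Estimate (2.6) follows from (5.8) and Lemma 5.2. □

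**Proof of Theorem 2.1.** Put $\hat V(s,x)=\limsup_{\lambda\to0}\hat U(s,\lambda,x)$. It is nonincreasing in $s$. We claim that for a.e. $s\in(-s_0,s_0)$ the following statements hold as $\delta=2^{-j}\to0$:

- (a) for the given λ, $\int\Omega_\lambda(s,\delta,x)\,dx=O(\delta)$, and $\Omega_\lambda(s,\delta,x)=O(\delta)$ for a.e. $x$;
- (b) $\sup_\lambda\Omega_\lambda(s,\delta,x)=O(\delta^\beta)$ for a.e. $x$ and all $\beta<2/3$;
- (c) $\hat V(s-\delta,x)-\hat V(s+\delta,x)=O(\delta)$ for a.e. $x$.

Statements (a) and (c) follow from the almost everywhere differentiability of monotone functions and Fubini's theorem. Statement (b) holds because, by Lemma 5.2, the sum over large $j$ of $2^{j\beta}\sup_\lambda\Omega_\lambda(s,2^{-j},x)$ is integrable in $(s,x)$. By monotonicity in δ, each statement extends from dyadic δ to all small δ.

By (5.8), statements (a) and (b) imply (i) and (ii) for the system $g+sz$.

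For (iii), let $\delta=\lambda^{1/(n+1)}$. Letting one of the discount rates in Lemma 5.1 tend to zero gives

$$\hat V(s+\delta,x)-C\delta\le\hat U(s,\lambda,x)\le\hat V(s-\delta,x)+C\delta .$$

Combine this, at $s\pm Kh$, with Proposition 5.1. With $\delta'=\delta+Kh$ we get

$$|\lambda u^h_\lambda(x)-C_0s-\hat V(s,x)|\le\hat V(s-\delta',x)-\hat V(s+\delta',x)+C\delta' .$$

The same inequality holds for $u_{\lambda,s}$ with $h=0$. So (c) implies (iii) for $g+sz$.

It remains to pass from almost every $s$ to almost every $g$. By Lemma 3.1 and the separability of $\mathcal X$, the set $\mathcal G$ is a countable union of open sets $O$, on each of which a fixed $z$ is improving. Up to the harmless term $2C_0\delta$, statements (a), (b), (c) involve only the values of the systems $(g+sz)\pm\delta z$. They are thus properties of the system $g+sz$. They define Borel subsets of $O$, since $u_\lambda(x)$ is continuous in $(g,\lambda,x)$.

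We have shown that the subset of $O$ where any one of them fails meets every line parallel to $z$ in a null set. Lebesgue measure on the segment $[0,1]z$ therefore vanishes on all translates of that subset, which is thus shy. A countable union of these sets and $\mathcal X\setminus\mathcal G$ is shy. □

## 6. Feedback Controls

In [6] the minimizing controls are computed along the Euler trajectory and applied in open loop. Over the long times which matter for small λ, the true trajectory may drift far from the computed one. We therefore close the loop and treat the discretization error as an opponent, in the manner of Grüne and Junge [13].

Partition $\mathbb T^n$ into equal cubes of side $1/\lceil h^{-2}\rceil$. Let $X_h$ be the set of their centres, and $\xi(x)$ the centre of the cube containing $x$. For $\xi\in X_h$ put

$$N^d(\xi)=\{\xi'\in X_h:\ |\xi'-\xi-hg^d(\xi)|\le R_0h^2\}.$$

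Fix $R_0$, depending on $g$ but not on $h$, so large that $\xi(y(h))\in N^d(\xi(y(0)))$ for every solution of $\dot y=g^d(y)$. By the contraction principle, the finite system

$$v(\xi)=\min_d\ \max_{\xi'\in N^d(\xi)}\{(1-\lambda h)v(\xi')+hf^d(\xi)\},\qquad\xi\in X_h, \tag{6.1}$$

has a unique solution. Let $d_h(\xi)$ be a minimizing index. Along the exact trajectory $y$ from $x$, use the control

$$\alpha_h(t)=d_h\big(\xi(y(kh))\big),\qquad kh\le t<(k+1)h .$$

**Theorem 6.1.** *Under the hypotheses of Theorem 2.1, and outside the same exceptional sets, statements (i) and (ii) hold with $u^h_\lambda(x)$ replaced by the true cost $J_x(\alpha_h)$.*

**Proof.** Let $\xi_k=\xi(y(kh))$ and $d_k=d_h(\xi_k)$. Since $\xi_{k+1}\in N^{d_k}(\xi_k)$,

$$v(\xi_k)\ge(1-\lambda h)v(\xi_{k+1})+hf^{d_k}(\xi_k).$$

Iterating, and comparing the sum with the integral as in (5.5), we obtain

$$\lambda J_x(\alpha_h)\le\lambda v(\xi(x))+Ch .$$

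Let $F^d(x)$ be a point of $N^d(\xi(x))$ at which $v$ is largest, chosen to depend only on $d$ and $\xi(x)$. These maps satisfy the condition in (2.3) for some $R$ independent of $h$ and λ. The corresponding solution $u^h_\lambda$ coincides with $v$ on $X_h$, by uniqueness. It then follows from (2.3) that $|u^h_\lambda(x)-v(\xi(x))|\le Ch^3$. Hence

$$0\le\lambda\big(J_x(\alpha_h)-u_\lambda(x)\big)\le\lambda\big(u^h_\lambda(x)-u_\lambda(x)\big)+Ch,$$

and Theorem 2.1 applies. □

## 7. Two Examples

Let $n=m=2$ and, to simplify the formulas, take the period to be 10. Put $\rho=|x|^2-1$ and $x^\perp=(-x_2,x_1)$. The fields are specified on $|x|\le2$ and extended smoothly and periodically. Let χ be smooth and periodic, with $0\le\chi\le1$, equal to 0 on the disc $\{\rho\le1/2\}$ and to 1 outside the disc $\{\rho<1\}$. In both examples $u^h_\lambda$ solves (HJ$^h$), $h$ is small, and $C$ is independent of λ.

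**Example 7.1 (exceptional systems).** Let $g^1=x^\perp+\rho x$, $g^2=x^\perp-\rho x$ and $f^1=f^2=-\chi$. The unit disc is invariant under both fields, so $u_\lambda=0$ on it.

Start the Euler sequence in the annulus $1/2\le|x|^2\le1$. Use $d=2$ while $\rho<0$, and $d=1$ afterwards. As long as $\rho_k<1$,

$$\rho_{k+1}\ge\rho_k+h|\rho_k|+h^2/2 .$$

The sequence leaves $\{\rho<1\}$ within $Ch^{-1}\log(1/h)$ steps and never returns. Therefore

$$\lambda\,|u^h_\lambda-u_\lambda|\ge h^{C\lambda}\quad\text{on the whole annulus.}$$

So (i) fails for small λ, and (ii) fails, for this particular system.

**Example 7.2 (exceptional points).** Let $g^1=x^\perp+\rho x$, $g^2=g^1+x$ and $f^1=f^2=\chi$. Let $\tilde g$ be any system sufficiently close to $g$. The unit circle is a hyperbolic repelling cycle of $g^1$. It persists as a cycle Γ of $\tilde g^1$, which is the zero set of a smooth function $\tilde\rho$ that is $C^2$-close to ρ on $|x|\le2$. Clearly $u_\lambda=0$ on Γ.

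On $\{0\le\tilde\rho\le2\}$ we have $D\tilde\rho\,\tilde g^d\ge\tilde\rho$ for both $d$. For $d=2$ the unperturbed inequality is strict. For $d=1$ the difference vanishes on Γ and is $C^1$-close to $\rho+2\rho^2$, so it increases along rays. Moreover $D^2\tilde\rho\ge\mathrm{Id}$ and $|\tilde g^d|\ge1/2$ near this set. Every Euler sequence starting on Γ thus satisfies

$$\tilde\rho_{k+1}\ge(1+h)\tilde\rho_k+h^2/8$$

while it is in the set. Within $Ch^{-1}\log(1/h)$ steps it leaves $\{\rho<1\}$ for good. Hence

$$\lambda\,\|u^h_\lambda-u_\lambda\|_{L^\infty}\ge h^{C\lambda}$$

for a nonempty open set of systems. Such a set is not shy, so Theorem 2.1 cannot hold in the supremum norm.
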